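# LTI Distributed Observers with Scalar Weights: The Worst-Case Deadbeat Time Is $(m-2)n+O(m^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Martins showed that $m$ observers on a strongly connected directed graph can asymptotically recover the state of any detectable linear time-invariant (LTI) plant if each one mixes its neighbors' estimates with scalar weights and filters its own innovation. We determine what scalar weights cost when the estimates must become exact in finite time from arbitrary initial conditions. For observable plants of order $n$, unrestricted schemes need at most $n+m-1$ steps. On a directed cycle, we exhibit a plant for which the scalar-weight class needs at least $(m-2)(n-1)$ steps, for all real weights and filters of any order. No strongly connected graph with $m\ge3$ needs more than $(m-2)n+2m^2$ steps. With negative weights allowed, the bound drops to $n+2m^2$ if the two-way links form at most three components of odd size, which covers every connected undirected graph. On these graphs one weight matrix, chosen from the graph alone, serves every detectable plant. The number three is sharp. On general strongly connected graphs, deciding whether such a matrix exists is complete for the existential theory of the reals.

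## I. Introduction

Let an autonomous LTI plant be given by

$$x(k+1)=Ax(k),\qquad y_i(k)=H_ix(k),\quad i=1,\dots,m,\qquad x(k)\in\mathbb R^n. \tag{1}$$

It is watched by $m$ observers placed at the vertices of a directed graph $\mathcal G=(\mathbb V,\mathbb E)$. Observer $i$ measures $y_i$ (we allow $H_i=0$), hears its in-neighbors once per step, and forms an estimate $\hat x_i$. The network achieves *omniscience asymptotically* if $\hat x_i(k)-x(k)\to0$ for all $i$ and all initial conditions.

Park and Martins [1] studied observers that combine their neighbors' estimates through a single matrix $\mathbf W$ of scalar weights. They proved that this class achieves omniscience whenever any scheme on the same graph does. Their $\mathbf W$ is selected after the plant is known, to avoid coincidences among the products of its eigenvalues with those of $A$.

**Our goals** are to decide **(i)** whether the class is still as good as any other scheme when speed is counted, and **(ii)** whether $\mathbf W$ can be selected before the plant. **The main difficulty** is common to both. One has to find out how many eigenvalues of a real sparse matrix can be placed at zero without cutting any observer off from the rest.

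### A. Motivation

*1) Asymptotic vs finite-time.* A centralized observer for an observable plant can be made exact after $n$ steps, and a network should only add a propagation delay. With scalar weights, however, the uncorrected error evolves according to $\mathbf W\otimes A$. Each nonzero eigenvalue of $\mathbf W$ creates a scaled copy of the plant, and the sensors must identify all of these copies.

*2) Joint vs separate design.* An observer without measurements needs only $A$ and its row of $\mathbf W$. If $\mathbf W$ depends on the graph alone, a new plant or sensor placement requires new gains only at the observers that measure something.

### B. Contribution of This Work

**(i)** We prove a lower bound on the time to exact omniscience for the whole class of [1]. We match it up to a term independent of $n$, so the worst-case slowdown factor is exactly $m-2$.

**(ii)** We construct weights that remove the slowdown under a parity condition, which every connected undirected graph satisfies.

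**(iii)** We characterize the weight matrices that serve all detectable plants. We show that they exist under the same condition, and determine the complexity of deciding their existence.

### C. Paper Organization

Section II formulates the problem and reviews related work. Section III states the main theorems, and Section IV applies them to the advance selection of weights. Proofs are in Section V and conclusions in Section VI. The weight construction and the complexity reduction are in the appendices.

## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $\mathbb V,\ \mathbb E$ | $\mathbb V=\{1,\dots,m\}$, and $(j,i)\in\mathbb E$ if $j$ transmits to $i\ne j$ |
| $\mathbb N_i$ | Vertex $i$ together with its in-neighbors |
| $\mathbf 1,\ e_i$ | The all-ones vector and the $i$-th unit vector |
| $H$ | The matrix obtained by stacking $H_1,\dots,H_m$ |
| $\chi_M(s)$ | The characteristic polynomial $\det(sI-M)$ |
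| $\nu(M)$ | The number of nonzero eigenvalues of $M$, with algebraic multiplicity |
| $\operatorname{adj}M$ | The adjugate of $M$, equal to $1$ if $M$ is $1\times1$ |

A matrix $M$ is *consistent* with $\mathcal G$ if $M_{ij}=0$ whenever $j\notin\mathbb N_i$. A *weight matrix* is a real consistent matrix with $\mathbf W\mathbf 1=\mathbf 1$. As in [1], its entries may have either sign. The plant is called observable or detectable if $(A,H)$ is. Unless stated otherwise, $\mathcal G$ is strongly connected.

### B. The Class of Observers and Main Problem

The class of [1] is

$$\begin{aligned}\hat x_i(k+1)&=A\sum_{j\in\mathbb N_i}\mathbf w_{ij}\hat x_j(k)+\mathbf K_i\big(y_i(k)-H_i\hat x_i(k)\big)+\mathbf P_iz_i(k),\\ z_i(k+1)&=\mathbf Q_i\big(y_i(k)-H_i\hat x_i(k)\big)+\mathbf S_iz_i(k).\end{aligned}\tag{2}$$

Here $\mathbf W=(\mathbf w_{ij})$ is a weight matrix and $\mathbf K_i,\mathbf P_i,\mathbf Q_i,\mathbf S_i$ are the *gains*. The augmented states $z_i$ may have any finite dimension. The errors $\tilde x_i=x-\hat x_i$ satisfy

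$$\begin{aligned}\tilde x_i(k+1)&=A\sum_{j\in\mathbb N_i}\mathbf w_{ij}\tilde x_j(k)-\mathbf K_iH_i\tilde x_i(k)-\mathbf P_iz_i(k),\\ z_i(k+1)&=\mathbf Q_iH_i\tilde x_i(k)+\mathbf S_iz_i(k).\end{aligned}\tag{3}$$

**Definition II.1 (Deadbeat Time).** The *deadbeat time* of (2) is the least $T\le\infty$ such that $\hat x_i(k)=x(k)$ for all $i$, all $k\ge T$ and all initial states of the plant and the observers. Minimize it over weights and gains, and then maximize over observable plants of order $n$. The result is denoted by $T(\mathcal G,n)$.

**Definition II.2 (Universal Weights).** A weight matrix *serves* a plant if some gains make (2) achieve omniscience asymptotically. It is *universal* if it serves every detectable plant of every order.

---

***Problem:*** Determine how $T(\mathcal G,n)$ grows with $n$, and decide when $\mathcal G$ has a universal weight matrix.

---

### C. Comparative Review of Related Work

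The journal version [2] of [1] shows that $m-1$ augmented states suffice. Wang and Morse [3] assign the error spectrum freely by using matrix-valued couplings, which also appear in recent designs such as [4]. Mitra and Sundaram [5] remove the augmented states by using different weights for different parts of the state. We use their triangular decomposition of the plant. Finite-time observers built on that decomposition appear in [6]. The designs in [3]–[6] lie outside the class (2), and we know of no earlier lower bound on the deadbeat time of that class.

The closest results on weights chosen from the network are [7] and [8], which concern related update rules. Their guarantees require a bound on the spectral radius or the norm of $A$. Universal weights require no such bound.

Finite-time consensus has been studied with time-varying weights [9], [10], and with constant weights on de Bruijn graphs [11] or over finite fields [12]. We need one constant real matrix on a prescribed graph. Our construction carries along the rank condition of the nilpotent-Jacobian method [13]. In that literature, real matrices with arbitrary characteristic polynomial were obtained on stars [14] and on paths [15]. The role of roots of unity for patterns with loops and no short cycles was noted in [16]. Our new step is a lemma that merges arbitrary blocks along a cycle (Appendix I).

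## III. Main Result

**Definition III.1.** A *two-way link* is a pair $\{i,j\}$ with $(i,j),(j,i)\in\mathbb E$. The *two-way components* are the connected components of the undirected graph on $\mathbb V$ formed by these links, including isolated vertices. Let $\operatorname{odd}(\mathcal G)$ be the number of two-way components with an odd number of vertices, and put

$$\sigma(\mathcal G)=\max\{1,\ \operatorname{odd}(\mathcal G)-2\}.$$

Thus $\sigma(\mathcal G)=1$ for every connected undirected graph, and $\sigma(\mathcal G)\le m-2$ whenever $m\ge3$.

---

**Theorem III.2 (Time to Exact Omniscience).** Let $m\ge3$ and $n\ge2$.

**(i)** If $\mathcal G$ is the directed cycle, then $T(\mathcal G,n)\ge(m-2)(n-1)$.

**(ii)** For every strongly connected $\mathcal G$,
$$n\le T(\mathcal G,n)\le\sigma(\mathcal G)\,n+2m\min\{m,n\}.$$

**(iii)** If $\mathcal G$ is the undirected path and the weights must be nonnegative, then some observable plant of order $n$ requires deadbeat time at least $(m-1)(n-1)$.

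---

By (i) and (ii), the maximum of $T(\mathcal G,n)$ over strongly connected graphs on $m$ vertices is $(m-2)n+O(m^2)$.

---

**Theorem III.3 (Universal Weights).** Let $\mathcal G$ be strongly connected.

**(i)** A weight matrix is universal if and only if $\mathbf W^m=\mathbf 1\pi^T$ for a vector $\pi$ with no zero entry.

**(ii)** If $\operatorname{odd}(\mathcal G)\le3$, a universal weight matrix exists.

**(iii)** The directed cycle with $m\ge4$ has none. In particular, $3$ cannot be replaced by $4$ in (ii).

---

***Example:*** The matrices

$$\begin{pmatrix}0&1&0\\1&1&-1\\0&1&0\end{pmatrix},\qquad\frac13\begin{pmatrix}2&0&1\\1&2&0\\0&4&-1\end{pmatrix}$$

are weight matrices for the undirected path and the directed cycle on three vertices. Their squares equal $\mathbf 1\pi^T$ with $\pi^T=(1,1,-1)$ and $\pi^T=(4,4,1)/9$, so both are universal. Adding a fourth vertex to the cycle rules out universal weights and doubles the growth rate of $T(\mathcal G,n)$.

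### A. Additional facts and limitations

**(i)** The slowdown is not caused by the graph alone. If raw measurements are forwarded, every observer holds the first $n$ samples of all outputs by time $n+m-1$, and so knows the state.

**(ii)** The lower bounds use only that a filter at rest stays at rest, with zero output, while its innovation is zero. They therefore also hold for nonlinear or time-varying filters with this property.

**(iii)** The weights constructed in [1] have simple eigenvalues. By Lemma V.1, their worst-case deadbeat time is at least $(m-1)n$ on every strongly connected graph.

**(iv)** The constructions extend to graphs that are not strongly connected. Apply them in each source component, and let every other observer use zero gains and put weight one on an in-neighbor closer to those components. If every source component observes the plant, the deadbeat time is at most $\sigma n+2m^2$, where $\sigma$ is the largest value among the source components. If $\sigma=1$, one weight matrix serves all plants that meet the detectability condition of [1].

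**(v)** Theorem III.2 concerns exact convergence from arbitrary initial estimates. It does not bound the time to reach a given tolerance. Our weights may be badly scaled, and we make no claim about noise amplification or minimal observer order.

## IV. Application to the Advance Selection of Weights

When no universal matrix exists, a network could store a list of weight matrices and select one once the plant is known. In the worst case, the length of such a list must grow linearly with the order of the plant.

**Proposition IV.1.** For every strongly connected $\mathcal G$ and every $n$, there is a list of $n$ weight matrices such that each detectable plant of order at most $n$ is served by one of them. On the directed cycle with $m\ge4$, every such list has at least $(n-1)/2$ members.

The parity condition of Theorem III.3 is sufficient, and one would like an equally simple condition that is also necessary. Let $\exists\mathbb R\supseteq\mathrm{NP}$ denote the class of problems that reduce in polynomial time to the existential theory of the reals. Unless $\mathrm P=\exists\mathbb R$, no such condition can be checked in polynomial time.

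**Proposition IV.2.** Deciding whether a strongly connected graph has a universal weight matrix is $\exists\mathbb R$-complete. It is also $\exists\mathbb R$-hard to distinguish graphs with $T(\mathcal G,n)\le n+2m^2$ for all $n$ from graphs with $T(\mathcal G,n)\ge2(n-m+1)$ for all $n\ge m$.

The proofs are in Subsection V-D and Appendix II.

## V. Proof of Main Theorems

We first show that each nonzero eigenvalue of $\mathbf W$ costs time. We then determine how few such eigenvalues are needed, and finally construct the gains.

### A. A Family of Test Plants

Let $q$ be a real monic polynomial of degree $n_0$ with $q(1)=0$ and $q(0)\ne0$. Let $(A_0,C_0)$ be an observable single-output pair with $\chi_{A_0}=q$, and let $p\in\mathbb S\subseteq\mathbb V$. The plant $\Sigma(q,\mathbb S,p)$ has

$$A=\operatorname{diag}(A_0,I_{|\mathbb S|-1}),\qquad H_p=\begin{pmatrix}C_0&0\end{pmatrix}.$$

Each other vertex of $\mathbb S$ measures a different one of the last $|\mathbb S|-1$ coordinates, and $H_i=0$ for $i\notin\mathbb S$. This plant is observable and has order $n_0+|\mathbb S|-1$.

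**Lemma V.1.** Suppose (2) achieves omniscience asymptotically for $\Sigma(q,\mathbb S,p)$. Then:

**(i)** Every vertex can be reached from every vertex of $\mathbb S$ along edges of nonzero weight.

**(ii)** The deadbeat time is at least $\nu(\mathbf W)\,n_0$.

**(iii)** If $\lambda\ne0$ is a root of $\chi_{\mathbf W}(s)/(s-1)$, then $1/\lambda$ is not a root of $q(s)/(s-1)$.

*Proof.* **(i)** For each $i\in\mathbb S$, the plant has a nonzero constant trajectory on which $y_j=0$ for all $j\ne i$. Start all observers at zero. Those that cannot be reached from $i$ receive only zero measurements and zero weighted estimates. They remain at zero, which contradicts omniscience unless there are none.

For (ii) and (iii), put $F=\mathbf W\otimes A_0$ and $G=e_p^T\otimes C_0$. Take all $z_i(0)=0$, let the last $|\mathbb S|-1$ coordinates of every $\tilde x_i(0)$ vanish, and stack the remaining coordinates in $\xi\in\mathbb R^m\otimes\mathbb R^{n_0}$. Induction in (3) gives the following fact:

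$(\ast)$ If $GF^k\xi=0$ for $0\le k<T$, then all innovations vanish before time $T$, and the stacked error at time $T$ is $F^T\xi$.

**(ii)** The subspace $\operatorname{range}(\mathbf W^m)\otimes\mathbb R^{n_0}$ has dimension $\nu(\mathbf W)n_0$, and $F$ maps it bijectively onto itself. If $T<\nu(\mathbf W)n_0$, it contains a nonzero $\xi$ satisfying the $T$ linear equations in $(\ast)$. Then $F^T\xi\ne0$.

**(iii)** Suppose $1/\lambda$ is such a root. We claim that $\dim\ker(F-I)\ge2$. One element of this kernel is $\mathbf 1\otimes a$, where $A_0a=a\ne0$.

If $\lambda\ne1$, a second independent element is the Kronecker product of eigenvectors of $\mathbf W$ and $A_0$ for $\lambda$ and $1/\lambda$.

If $\lambda=1$, there is $v\notin\operatorname{span}\{\mathbf 1\}$ with $\mathbf Wv=v+\beta\mathbf 1$ for some $\beta$. Also, $1$ is a multiple eigenvalue of $A_0$ with a single Jordan block, so $A_0a'=a'+a$ for some $a'$. Then $v\otimes a-\beta\,\mathbf 1\otimes a'$ is a second independent element.

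Since $F$ is real and $G$ has one row, there is a real $\xi\ne0$ with $F\xi=\xi$ and $G\xi=0$. By $(\ast)$, this error persists forever. ∎

### B. Useful Results on Weight Matrices

**Lemma V.2.** If all edges of the directed cycle have nonzero weight, then $\nu(\mathbf W)\ge m-2$.

*Proof.* We have $\chi_{\mathbf W}=f-c$, where $f(s)=\prod_i(s-\mathbf w_{ii})$ and $c\ne0$ is the product of the edge weights. If $s^3$ divides $\chi_{\mathbf W}$, then $f(0)=c\ne0$ and $f'(0)=f''(0)=0$. This contradicts

$$\frac{f'(0)^2-f(0)f''(0)}{f(0)^2}=\sum_i\frac1{\mathbf w_{ii}^2}>0.\qquad∎$$

**Theorem V.3.** Let $\mathcal G$ be strongly connected and $\sigma=\sigma(\mathcal G)$. Let $\theta_1=1,\theta_2,\dots,\theta_\sigma$ be distinct numbers in $(0,1]$. There is a weight matrix with the following properties:

**(P1)** $\chi_{\mathbf W}(s)=s^{m-\sigma}\prod_{j=1}^{\sigma}(s-\theta_j)$.

**(P2)** The left and right eigenvectors for each $\theta_j$ have no zero entry.

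*Proof.* See Appendix I. ∎

### C. Construction of the Gains

We recall a classical fact about deadbeat control.

**Lemma V.4.** If $\operatorname{range}F^t\subseteq\sum_{k<t}\operatorname{range}F^kB$, then $(F-BJ)^t=0$ for some $J$. If $\bigcap_{k<t}\ker GF^k\subseteq\ker F^t$, then $(F-LG)^t=0$ for some $L$.

*Proof.* Let $X_k$ be the space of states that can be steered to zero in $k$ steps. These spaces increase from $X_0=\{0\}$ to the whole space $X_t$. On a basis adapted to this chain, define $J$ so that $(F-BJ)X_{k+1}\subseteq X_k$. The second statement follows by transposition. ∎

Condition (4) below is the unique eigenvalue product property of [1].

**Lemma V.5.** Let a weight matrix satisfy (P1) and (P2) for some $\sigma\ge1$ and distinct $\theta_j\in(0,1]$. Suppose that

$$\theta_j\lambda\ne\theta_l\lambda'\quad\text{for all }j\ne l\text{ and all nonzero eigenvalues }\lambda,\lambda'\text{ of }A.\tag{4}$$

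If the plant is detectable, then $\mathbf W$ serves it. If it is observable, some gains give deadbeat time at most $\sigma n+2m\min\{m,n\}$.

*Proof.* **Step I: Triangular form.** Following [5], choose coordinates adapted to the unobservable subspaces of the outputs $(y_1,\dots,y_i)$, for $i=1,\dots,m$. Then $A$ is block lower triangular with diagonal blocks $A_1,\dots,A_m,A_u$, and

$$H_i=\begin{pmatrix}*&\cdots&*&C_i&0&\cdots&0\end{pmatrix}.$$

Each $(A_i,C_i)$ is observable, of order $n_i\ge0$, and $A_u$ is the unobservable part of the plant.

Observers with $n_i=0$ use zero gains. Every other observer $i$ applies a correction $u_i$ to block $i$ of its estimate only. Stack block $i$ of all $m$ errors in $\xi_i$, and put

$$F_i=\mathbf W\otimes A_i,\qquad B_i=e_i\otimes I_{n_i},\qquad G_i=e_i^T\otimes C_i.$$

Whenever $\xi_1,\dots,\xi_{i-1}$ vanish at time $k$, we have

$$\xi_i(k+1)=F_i\xi_i(k)-B_iu_i(k),\qquad H_i\tilde x_i(k)=G_i\xi_i(k).\tag{5}$$

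**Step II: Control in $m$ steps.** By (P2), the map induced by $\mathbf W$ on the quotient of $\mathbb R^m$ by $\operatorname{span}\{\mathbf W^ke_i:k<m\}$ has no nonzero eigenvalue. It is therefore nilpotent, and for every $v$ we can write $\mathbf W^mv=\sum_{k<m}\alpha_k\mathbf W^ke_i$. Hence

$$F_i^m(v\otimes a)=\sum_{k<m}\alpha_kF_i^kB_iA_i^{m-k}a.$$

Lemma V.4 gives $J_i$ with $(F_i-B_iJ_i)^m=0$.

**Step III: Reconstruction in $\sigma n_i+m$ steps.** The space $X=\operatorname{range}(\mathbf W^m)\otimes\mathbb R^{n_i}$ is $F_i$-invariant and has dimension $\sigma n_i$. Using the right eigenvectors $v_1,\dots,v_\sigma$ of $\mathbf W$ as a basis of $\operatorname{range}(\mathbf W^m)$, the restrictions of $F_i$ and $G_i$ to $X$ are

$$\operatorname{diag}(\theta_1A_i,\dots,\theta_\sigma A_i),\qquad\begin{pmatrix}(e_i^Tv_1)C_i&\cdots&(e_i^Tv_\sigma)C_i\end{pmatrix}.$$

By (4), an eigenvector with nonzero eigenvalue lies in a single block. By (P2) and the observability of $(A_i,C_i)$, it is not in $\ker G_i$. Thus $F_i$ is nilpotent on the unobservable subspace of the restricted pair.

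Put $\tau=\sigma n_i+m$ and suppose $G_iF_i^k\xi=0$ for all $k<\tau$. Then $F_i^m\xi$ lies in $X$ and produces $\dim X$ zero outputs, so it belongs to that unobservable subspace. Hence $F_i^\tau\xi=0$. Lemma V.4 gives $L_i$ with $(F_i-L_iG_i)^\tau=0$.

**Step IV: Interconnection.** Take $\mathbf K_i=0$, $\mathbf Q_i=L_i$ and $\mathbf S_i=F_i-B_iJ_i-L_iG_i$. Let $\mathbf P_i$ place $u_i=J_iz_i$ in block $i$.

Once (5) holds at all later times, $\xi_i-z_i$ evolves by $F_i-L_iG_i$ and vanishes within $\sigma n_i+m$ steps. After that, $\xi_i$ evolves by $F_i-B_iJ_i$ and vanishes within $m$ further steps. At most $\min\{m,n\}$ blocks are nonempty, so all of $\xi_1,\dots,\xi_m$ vanish from time $\sigma n+2m\min\{m,n\}$ on.

The remaining error then evolves by $\mathbf W\otimes A_u$. This block is absent if the plant is observable. It is stable if the plant is detectable, because $\mathbf W$ has spectral radius one. ∎

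### D. Proofs of Theorems III.2 and III.3 and Proposition IV.1

*Proof of Theorem III.2.* **(i)** Use $\Sigma(s^{n-1}-1,\mathbb S,p)$ with $|\mathbb S|=2$. The two directed paths between the vertices of $\mathbb S$ cover the cycle. If the deadbeat time is finite, Lemma V.1(i) therefore makes all edge weights nonzero. Lemmas V.2 and V.1(ii) give the bound.

**(ii)** For the lower bound, use $\Sigma(s^n-1,\{p\},p)$ and $\nu(\mathbf W)\ge1$. For the upper bound, choose distinct $\theta_2,\dots,\theta_\sigma\in(0,1)$ one at a time so that (4) holds. Each choice has to avoid only finitely many values. Then apply Theorem V.3 and Lemma V.5.

**(iii)** Use the plant from (i), with $\mathbb S$ the two ends of the path. By Lemma V.1(i), a finite deadbeat time requires all edge weights to be positive. Then $\mathbf W$ is diagonally similar to an irreducible symmetric tridiagonal matrix, so its eigenvalues are simple. Hence $\nu(\mathbf W)\ge m-1$, and Lemma V.1(ii) applies. ∎

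*Proof of Theorem III.3.* **Sufficiency in (i).** If $\mathbf W^m=\mathbf 1\pi^T$, then $\nu(\mathbf W)=1$ and $\pi^T\mathbf W=\pi^T$. So (P1) and (P2) hold with $\sigma=1$. Condition (4) is vacuous, and Lemma V.5 applies to every detectable plant.

**Necessity in (i).** Let $\mathbf W$ be universal. For $\lambda\ne0$, write $q_\lambda$ for the minimal polynomial of $1/\lambda$ over $\mathbb R$. If $\chi_{\mathbf W}(s)/(s-1)$ had a root $\lambda\ne0$, then by Lemma V.1(iii), $\mathbf W$ would not serve $\Sigma((s-1)q_\lambda,\{p\},p)$. Hence $\chi_{\mathbf W}=s^{m-1}(s-1)$. It follows that $\mathbf W^m=\mathbf 1\pi^T$, where $\pi^T\mathbf W=\pi^T$ and $\pi^T\mathbf 1=1$.

Suppose $\pi_p=0$. Take $A=1$, $H_p=1$, all other $H_i=0$, and all $z_i(0)=0$. Only observer $p$ makes corrections, so $\sum_i\pi_i\tilde x_i(k)$ is constant. For suitable initial errors it is nonzero, a contradiction.

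**(ii)** Here $\sigma(\mathcal G)=1$, and the matrix from Theorem V.3 satisfies the condition in (i).

**(iii)** By (i), the $m$-th power of a universal matrix has no zero entry. All edges of the cycle must then have nonzero weight. Lemma V.2 gives $\nu(\mathbf W)\ge2$, contradicting (i). ∎

*Proof of Proposition IV.1.* By Theorem V.3, choose $n$ weight matrices whose numbers $\theta_2,\dots,\theta_\sigma$ are reciprocals of primes, with no prime used twice in the list.

Suppose (4) fails for all of them. Each matrix then gives an edge between two distinct nonzero eigenvalues of $A$, whose ratio is a rational number other than $1$ formed from that matrix's primes. A multigraph with $n$ edges on at most $n$ vertices contains a cycle. The product of the ratios around this cycle is $1$, contradicting unique factorization. So Lemma V.5 applies to some member of the list.

Now consider a list of $r$ matrices on the directed cycle with $m\ge4$. For each member with all edge weights nonzero, Lemma V.2 provides a nonzero root $\lambda$ of $\chi_{\mathbf W}(s)/(s-1)$. Let $q$ be $s-1$ times the product of the corresponding $q_\lambda$.

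With $|\mathbb S|=2$, the plant $\Sigma(q,\mathbb S,p)$ has order at most $2r+2$. Members with a zero edge weight fail to serve it by Lemma V.1(i), and the others fail by Lemma V.1(iii). Hence $2r+2>n$. ∎

## VI. Conclusions

Scalar weights lose nothing for asymptotic omniscience, but they can multiply the time to exact omniscience by $m-2$. This is the exact worst-case factor for plants of large order. A sharp parity condition, satisfied by all connected undirected graphs, removes the loss and allows the weights to be chosen independently of the plant. We have not determined how well conditioned such weights can be.

## Appendix I. The Proof of Theorem V.3

We build the matrix on larger and larger vertex sets. Each step joins existing blocks along a cycle with one weak edge and retunes the blocks to restore the desired characteristic polynomial.

*Mark* $\sigma$ vertices and assign $\theta_1,\dots,\theta_\sigma$ to them. If $\operatorname{odd}(\mathcal G)\ge1$, take them in distinct two-way components of odd size. Otherwise $\sigma=1$ and any vertex will do.

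For $U\subseteq\mathbb V$, let $a(U)$ be the number of unmarked vertices in $U$. Let $g_U$ be the product of the factors $s-\theta_j$ over the marked vertices in $U$. Put

$$p_U=s^{a(U)}g_U,\qquad Z=\{0,\theta_1,\dots,\theta_\sigma\}.$$

Let $\mathbb M(U)$ be the linear space of real matrices indexed by $U$ and consistent with $\mathcal G$. Call $U$ *good* if some $M\in\mathbb M(U)$ has the following properties:

**(G1)** $\chi_M=p_U$.

**(G2)** The map $M'\mapsto\chi_{M'}$ on $\mathbb M(U)$ has derivative of rank $|U|$ at $M$.

**(G3)** For every $\lambda\in Z$, the matrix $\operatorname{adj}(\lambda I-M)$ has no zero entry.

Every singleton is good.

**Lemma A.1 (Merging).** Let $U_1,\dots,U_\ell$, with $\ell\ge2$, be disjoint good sets. Suppose $\mathcal G$ has an edge from some $j_h\in U_h$ to some $i_{h+1}\in U_{h+1}$ for every $h$, with indices modulo $\ell$. If at most two of the numbers $a(U_h)$ are odd, then $U=\bigcup_hU_h$ is good.

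*Proof.* Write $a_h,g_h,p_h$ for the data of $U_h$, and $a,g$ for those of $U$. By (G2) and the implicit function theorem, there is a smooth map $f_h\mapsto M_h(f_h)\in\mathbb M(U_h)$, defined on monic polynomials of degree $|U_h|$ near $p_h$, with $\chi_{M_h(f_h)}=f_h$. We choose it so that $M_h(p_h)$ satisfies (G1)–(G3).

Let $M\in\mathbb M(U)$ have diagonal blocks $M_h(f_h)$, entry $c_h$ in position $(i_{h+1},j_h)$, and zeros elsewhere. Take $c_1=\dots=c_{\ell-1}=1$ and $c_\ell=c$. The determinant formula for a rank-$\ell$ update gives

$$\chi_M=\prod_hf_h-c\,Q_f,\qquad Q_f(s)=\prod_h\big[\operatorname{adj}(sI-M_h(f_h))\big]_{j_hi_h}.\tag{6}$$

Write $Q_p$ for $Q_f$ when all $f_h=p_h$. By (G3), $Q_p$ has no zero in $Z$.

**Proof of (G1) and (G2).** First let $a\ge1$. Over $\mathbb R$, the polynomial $u^a-1$ is a product of distinct irreducible factors. One of them is linear if $a$ is odd, two are linear if $a$ is even, and the rest are quadratic. Since at most two of the $a_h$ are odd, we can group them as

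$$u^a-1=\prod_h\phi_h^0(u),\qquad\deg\phi^0_h=a_h,$$

with real, monic, pairwise coprime $\phi_h^0$. This is the only use of the parity hypothesis.

Take as unknowns monic polynomials $\phi_h$ near $\phi_h^0$ and $\psi_h$ near $g_h$, of the same respective degrees. They have $|U|$ free coefficients in total. Put $\phi=\prod_h\phi_h$ and $\psi=\prod_h\psi_h$, and set

$$f_h(s)=\varepsilon^{a_h}\phi_h(s/\varepsilon)\,\psi_h(s),\qquad c=\kappa\varepsilon^a,\qquad\kappa=-\frac{g(0)}{Q_p(0)}\ne0.$$

Each $f_h$ is polynomial in $\varepsilon$ and equals $s^{a_h}\psi_h$ at $\varepsilon=0$. Define the following map, with values in a space of dimension $a+\deg g=|U|$:

$$\Phi_\varepsilon=\Big(\big[\phi(u)\psi(\varepsilon u)-\kappa Q_f(\varepsilon u)\big]\bmod u^a,\quad\chi_M(s)\bmod g(s)\Big).$$

It is jointly smooth in $\varepsilon$ and the unknowns. For $\varepsilon\ne0$, (6) shows that the expression in square brackets equals $\varepsilon^{-a}\chi_M(\varepsilon u)$. So $\Phi_\varepsilon=0$ means that both $s^a$ and $g$ divide $\chi_M$, that is, $\chi_M=p_U$.

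At $\varepsilon=0$ we have

$$\Phi_0=\Big(\big[\phi(u)\psi(0)-\kappa Q_f(0)\big]\bmod u^a,\quad s^a\psi(s)\bmod g(s)\Big),$$

where $f$ depends only on the $\psi_h$. This vanishes at $\phi_h=\phi_h^0$, $\psi_h=g_h$. Its Jacobian there is block triangular, with diagonal blocks

$$(\dot\phi_h)_h\mapsto g(0)\sum_h\dot\phi_h\prod_{l\ne h}\phi_l^0,\qquad(\dot\psi_h)_h\mapsto s^a\sum_h\dot\psi_h\prod_{l\ne h}g_l\ \bmod g.$$

Here $\deg\dot\phi_h<a_h$ and $\deg\dot\psi_h<\deg g_h$. Both blocks are injective. To see this, reduce modulo $\phi_h^0$ or $g_h$, and use pairwise coprimality and $g(0)\ne0$.

By the implicit function theorem, for all small $\varepsilon\neq0$ the map $\Phi_\varepsilon$ has a zero at which its Jacobian is invertible, and the corresponding $f_h$ tend to $p_h$ as $\varepsilon\to0$. This proves (G1). For fixed $\varepsilon\ne0$, the value of $\Phi_\varepsilon$ is a linear function of $\chi_M$, so the invertibility of the Jacobian proves (G2).

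If $a=0$, take $f_h=\psi_h$ and $c=\varepsilon$, and use the same argument with only the second component of $\Phi_\varepsilon$. In both cases $c\ne0$, and $c\to0$ as $\varepsilon\to0$.

**Proof of (G3).** Let $\lambda\in Z$ and let $\varepsilon\ne0$ be small. By (6),

$$\prod_hf_h(\lambda)=p_U(\lambda)+c\,Q_f(\lambda).$$

If $p_U(\lambda)\ne0$, the right side is nonzero because $c$ is small. Otherwise it is nonzero because $c\,Q_f(\lambda)\ne0$. Thus $R_h=(\lambda I-M_h(f_h))^{-1}$ exists. By continuity of the adjugate, it has no zero entry. If $(\lambda I-M)v$ vanishes on $U_h$, then

$$v|_{U_h}=c_{h-1}\,v_{j_{h-1}}\,R_he_{i_h}.\tag{7}$$

Suppose $p_U(\lambda)=0$. Following (7) around the cycle shows that a null vector of $\lambda I-M$ with one zero entry is zero. So the null space is one-dimensional and is spanned by a vector with no zero entry. The same argument applies to the transpose. The adjugate is a nonzero multiple of the outer product of the two null vectors, so it has no zero entry.

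Suppose $p_U(\lambda)\ne0$. As $\varepsilon\to0$, the matrix $M$ tends to a block triangular matrix with diagonal blocks $M_h(p_h)$. The diagonal blocks of $(\lambda I-M)^{-1}$ therefore tend to $(\lambda I-M_h(p_h))^{-1}$, and have no zero entry for small $\varepsilon$. Each column of $(\lambda I-M)^{-1}$ satisfies (7) on all blocks except its own. Following (7) from that block shows that the column has no zero entry. ∎

*Proof of Theorem V.3.* For $\ell=2$ the parity hypothesis always holds. Merging along two-way links therefore shows that every two-way component is good. By the choice of marked vertices, $a(U)$ is odd for at most two of these components.

Consider any partition of $\mathbb V$ into at least two good sets, at most two of which have odd $a(U)$. Since $\mathcal G$ is strongly connected, some of these sets form a directed cycle as in Lemma A.1. Merging them decreases the number of sets and does not increase the number with odd $a(U)$. Repeating this shows that $\mathbb V$ is good.

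Let $M$ be the resulting matrix. Each $\theta_j$ is a simple eigenvalue. The columns and rows of $\operatorname{adj}(\theta_jI-M)$ are its right and left eigenvectors, which thus have no zero entry. Let $Mv=v\ne0$ and $D=\operatorname{diag}(v)$. Then $\mathbf W=D^{-1}MD$ is a weight matrix satisfying (P1) and (P2). ∎

## Appendix II. The Proof of Proposition IV.2

Membership in $\exists\mathbb R$ follows from Theorem III.3(i), with auxiliary variables for the powers of $\mathbf W$. For hardness, we use the fact that deciding whether a multivariate integer polynomial of degree at most four has a real zero is $\exists\mathbb R$-complete [17].

**Step I: A normal form.** Replace each variable by a difference of squares of two nonzero variables. Move the negative monomials to the other side of the equation and add $1$ to both sides. Each side can now be computed from $1$ and the squares by polynomially many additions and multiplications, all with positive results.

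Introduce an unknown for each intermediate result, and homogenize with an unknown $x_0$ standing for $1$. We obtain an equivalent system in *nonzero* real unknowns, with equations of the forms

$$x_i+x_j=x_k,\qquad x_ix_j=x_kx_l.\tag{8}$$

**Step II: Polynomial identities.** Let $X_i(t)$ and $Y_i(t)$ be nonzero multiples of $1+x_it$ and $1+x_i't$, where $x_i,x_i'\ne0$. Let $X_*$ and $Y_*$ be nonzero constants. Consider the identities

$$\begin{aligned}&c_1X_iY_*+c_2X_*Y_i=0,\\&c_1X_iY_j+c_2X_kY_*+c_3t^2X_*Y_*=0,\\&c_1X_iY_j+c_2X_kY_l+c_3tX_*Y_*+c_4tX_*Y_*=0,\end{aligned}$$

each with its own nonzero constants. The first can be satisfied exactly when $x_i'=x_i$. Given this for all $i$, the second can be satisfied exactly when $x_i+x_j=x_k$, and the third exactly when $x_ix_j=x_kx_l$.

Take the first identity for every unknown, and one of the others for every equation in (8). Call their left sides $I_1,\dots,I_E$. Every term has degree at most two in $t$.

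**Step III: The graph.** Take a hub $h$ and vertices $a_i,b_i$ for every index $i$, including $*$. Add the following directed paths, each with new internal vertices:

- For $i\ne*$, add paths of lengths $2$ and $3$ from $h$ to $a_i$, and likewise from $b_i$ to $h$. For $i=*$, add only the paths of length $2$.
- For each term $c\,t^dX_iY_j$ of $I_e$, add a *middle path* of length $3e+d$ from $a_i$ to $b_j$.

The weight of a path or cycle is the product of its edge weights. Let the paths into $a_i$ carry the coefficients of $X_i$, those out of $b_j$ the coefficients of $Y_j$, and each middle path its constant $c$. Nonzero edge weights then yield exactly the data allowed in Step II.

Every cycle passes through $h$ and has length between $7$ and $3E+6$. Moreover,

$$\sum_{\text{cycles}}(\text{weight})\,t^{\text{length}}=\sum_{e=1}^Et^{3e+4}I_e(t).\tag{9}$$

This vanishes exactly when all the identities hold.

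Let $\mathcal G$ consist of two copies of this graph sharing only $h$, with every middle path of the second copy lengthened by $3E+1$. The graph $\mathcal G$ is strongly connected and has polynomial size.

**Step IV: A solution gives universal weights.** Scale a solution of (8) so that no $x_i$ equals $-1$. In both copies, choose edge weights that satisfy the identities. Put $M_{hh}=1$ and set all other diagonal entries to zero. Expansion of the determinant over disjoint cycles gives $\det(I-tM)=1-t$, so $\chi_M=s^{m-1}(s-1)$.

Since $\mathcal G-h$ is acyclic, the solution of $Mv=v$ can be normalized by $v_h=1$. Each other entry is then the total weight of the paths from $h$ to that vertex. In particular, $v_{a_i}=X_i(1)\ne0$.

We may multiply the constants in each $I_e$ by any $\gamma_e\ne0$. Each $v_{b_j}$ then becomes a linear form in the $\gamma_e$. It is not the zero form, because some identity of the first type contains exactly one term with $Y_j$. For generic $\gamma_e$, all $v_{b_j}$ are therefore nonzero. The entry at an internal vertex of a path is a nonzero multiple of the entry at its start, so $v$ has no zero entry. The same reasoning applies to the left eigenvector.

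Conjugating by $\operatorname{diag}(v)$ gives a universal weight matrix by Theorem III.3(i). Lemma V.5 gives $T(\mathcal G,n)\le n+2m^2$.

**Step V: The converse.** Let $\mathbf W$ be an irreducible weight matrix on $\mathcal G$ with $\nu(\mathbf W)=1$. Every edge is the only incoming or the only outgoing edge of some vertex, so all edge weights are nonzero.

Since $\mathcal G$ has no cycle of length below $7$, we have $\sum_i\mathbf w_{ii}^k=\operatorname{tr}\mathbf W^k=1$ for $k=2,3,4$. Hence $\sum_i\mathbf w_{ii}^2(1-\mathbf w_{ii})^2=0$. So exactly one diagonal entry, say $\mathbf w_{rr}$, equals $1$, and the others vanish.

Let $\Gamma_r$ and $\Gamma_{\bar r}$ be the sums of $(\text{weight})\,t^{\text{length}}$ over the cycles of $\mathcal G$ that contain $r$ and that avoid $r$, respectively. Any two cycles meet at $h$, so

$$1-t=\det(I-t\mathbf W)=1-t-\Gamma_r-(1-t)\Gamma_{\bar r}.$$

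The first copy contributes to $\Gamma_r+(1-t)\Gamma_{\bar r}$ only in degrees at most $3E+7$, and the second only in degrees at least $3E+8$. Each contribution therefore vanishes. If $r=h$, all cycles contain $r$. Otherwise, all cycles of one copy avoid $r$. In either case the cycle sum of one copy vanishes, and by (9) the system (8) has a solution.

Consequently, if (8) has no solution, every irreducible weight matrix on $\mathcal G$ has $\nu(\mathbf W)\ge2$. By Theorem III.3(i), there is then no universal matrix. For $n\ge m$, Lemma V.1 with $\mathbb S=\mathbb V$ and $n_0=n-m+1$ gives $T(\mathcal G,n)\ge2(n-m+1)$. ∎
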